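# Dual dimension of set containment characterizations for nested quasiconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many dual variables are needed to characterize the containment of a convex subset of $\mathbb R^n$, $n\ge2$, in an open halfspace. The set is built by finite intersections and convex hulls of finite unions, with intersections nested to depth $k\ge1$. Its constituents are strict level sets of lower semicontinuous quasiconvex functions, each with the origin in its interior. We consider all characterizations that assign one convex dual set to each constituent and one dual point to each halfspace, dualize the two operations by a hull of the union and by intersection, and give a valid sufficient condition at every depth. With the convex hull, the least dual dimension lies between $n^k-1$ and $2(n+1)^{2k+1}$. With the evenly convex hull it is exactly $n+1$. With the closed convex hull no finite dimension suffices. The lower bounds already hold when every constituent is an open halfspace or a polytope.

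**Keywords** Set containment · Quasiconvex constraints · Quasiconjugate function · Evenly convex hull · Lower bound

## 1 Introduction

A set containment characterization replaces an inclusion between sets defined by inequalities with a condition on dual objects attached to those inequalities. The subject began with Mangasarian [12], in connection with data classification. Jeyakumar [9] treated infinite convex systems, and strict inequalities were admitted by Goberna and Rodríguez [8] and by Goberna, Jeyakumar and Dinh [7].

Suzuki and Kuroiwa [16] treated quasiconvex constraints by means of Thach's $H$-quasiconjugate [17]. For finitely many upper semicontinuous quasiconvex functions, under normalizing conditions at the origin, their Corollary 2 states that
$$\{x\mid f_i(x)<\beta\ \ \forall i\}\subset\{x\mid\langle v,x\rangle<1\}\iff v\in\operatorname{Hec}\bigcup_i\{\xi\mid f_i^H(\xi)\le-\beta\}.\tag{1}$$
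Here $\operatorname{Hec}S$ is the evenly convex hull of $S\cup\{0\}$. Their Corollary 1 is a sufficient condition with finitely many multipliers, in which the convex hull takes the place of the evenly convex hull. Suzuki [15] later treated systems with both strict and weak quasiconvex inequalities.

Exact statements without regularity assumptions are usually obtained by enlarging the dual space. Martínez-Legaz [13] used matrix variables and the lexicographic order to conjugate all quasiconvex functions. Facial reduction [4] similarly gives exact certificates in conic programming [11]. It is therefore natural to ask whether another conjugate, on a larger space, makes the multiplier condition necessary without upper semicontinuity.

Maps that preserve or exchange intersections and convex hulls have been studied for convex bodies, in equal dimensions by Böröczky and Schneider [5] and in different dimensions by Allgaier and Weisshaupt [1]. For arbitrary convex sets containing the origin, Bergman [3] showed that the dual of every valid lattice identity is valid, so identities present no obstruction. We know of no earlier lower bound on the dual dimension of such a multiplier rule.

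In this paper we allow an arbitrary assignment of dual sets, and we allow intersections and convex hulls of unions to be nested. For upper semicontinuous constraints that hold at the origin, $n$ dual variables suffice at every depth, whichever of the three hulls is used. We show that the hulls behave very differently once open halfspaces and polytopes may be mixed. The main result is that a rule with finitely many multipliers needs at least $n^k-1$ dual variables at depth $k$. This exponent is correct up to a constant factor. By contrast, the evenly convex hull in (1) needs exactly one extra variable, at every depth.

## 2 Notation and preliminaries

Throughout, $n\ge2$. We write $L(f,<,\beta)$ and $L(f,\le,\beta)$ for the strict and weak level sets of $f$, and
$$H_v=\{x\in\mathbb R^n\mid\langle v,x\rangle<1\}\qquad(v\ne0).$$
The symbols $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$, $\partial$ and $\operatorname{co}$ denote interior, relative interior, closure, boundary and convex hull. The evenly convex hull $\operatorname{ec}S$ is the intersection of all open halfspaces containing $S$. Thus $\operatorname{co}S\subset\operatorname{ec}S\subset\operatorname{clco}S$.

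Fenchel's strict polar [6] of $S$ is
$$S^e=\{v\mid\langle v,x\rangle<1\ \text{for all }x\in S\}.$$
For nonempty $S$ we have $S^{ee}=\operatorname{Hec}S$; see [16, Proposition 3]. For $v\neq0$, the $H$-quasiconjugate is $f^H(v)=-\inf\{f(x)\mid\langle v,x\rangle\ge1\}$. By [16, Theorem 4],
$$L(f,<,\beta)^e=L(f^H,\le,-\beta)\cup\{0\}.\tag{2}$$

**Definition 1** Let $\mathcal A$ be the family of $\sigma$-compact convex subsets of $\mathbb R^n$ with $0$ in their interior. Let $\mathcal A_0\subset\mathcal A$ consist of the halfspaces $H_v$ and the polytopes with $0$ in their interior.

The members of $\mathcal A$ are exactly the sets $L(f,<,0)$ where $f$ is lower semicontinuous (lsc), quasiconvex and negative near $0$. Indeed, such a level set is a countable union of closed sets. Conversely, write $A\in\mathcal A$ as an increasing union of compact convex sets $K_j$, with $K_0=\emptyset$. Then take $f=-1/j$ on $K_j\setminus K_{j-1}$ and $f=0$ outside $A$.

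All cones contain $0$, and the empty set is a face of dimension $-1$. We use the following facts about a nonempty face $K$ of a convex cone $Z$.

- **(F1)** $K$ is a convex cone, and $y+y'\in K$ with $y,y'\in Z$ implies $y,y'\in K$. Faces of $K$ are faces of $Z$. If $Z'\subset Z$ is convex, then $K\cap Z'$ is a face of $Z'$.
- **(F2)** A convex subset of $Z$ whose relative interior meets $K$ lies in $K$ [14, Theorem 18.1].
- **(F3)** A convex subset of $K\setminus\operatorname{ri}K$ lies in a face of $K$ of smaller dimension [14, Theorem 11.6].

All our lower bounds start from the following standard countability argument.

**Lemma 1** *Let $L_t\subset\mathbb R^m$ for $t>0$. Then $L_t\subset\operatorname{cl}\bigcup_{s>t}L_s$ for all but countably many $t$.*

*Proof* For each exceptional $t$, choose a ball with rational center and radius that meets $L_t$ but no $L_s$ with $s>t$. Different exceptional values receive different balls. □

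## 3 Expressions and dual schemes

**Definition 2** Let $\mathcal B\subset\mathcal A$. The *expressions* $\tau$ over $\mathcal B$, their *values* $[\tau]$ and their *depths* are defined recursively. Each $A\in\mathcal B$ is an expression with value $A$ and depth $0$. If $\tau_1,\dots,\tau_r$ ($r\ge1$) are expressions of largest depth $k$, then

- the *join* $\tau_1\vee\dots\vee\tau_r$ has value $\operatorname{co}\bigcup_i[\tau_i]$ and depth $k$;
- the *meet* $\tau_1\wedge\dots\wedge\tau_r$ has value $\bigcap_i[\tau_i]$ and depth $k+1$.

For constraint functions, a meet corresponds to a maximum and a join to the quasiconvex hull of a minimum. The same two operations are combined in the hull relaxations of disjunctive programming [2].

**Definition 3** Let $h$ be one of $\operatorname{co}$, $\operatorname{ec}$, $\operatorname{clco}$. An *$h$-scheme* of dimension $m$ on $\mathcal B$ assigns a convex set $P(A)\subset\mathbb R^m$ to each $A\in\mathcal B$, and a point $y_v\in\mathbb R^m$ to each $v\in\mathbb R^n\setminus\{0\}$. It is extended to expressions by
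$$P\Big(\bigvee_i\tau_i\Big)=\bigcap_iP(\tau_i),\qquad P\Big(\bigwedge_i\tau_i\Big)=h\Big(\bigcup_iP(\tau_i)\Big).$$
The scheme is *sound* if, for all $\tau$ and $v$,
$$y_v\in P(\tau)\implies[\tau]\subset H_v.$$
It is *$k$-exact* if it is sound and the converse holds for all $v$ and all $\tau$ of depth at most $k$.

No monotonicity, continuity or measurability is required of $A\mapsto P(A)$ or $v\mapsto y_v$. By (2), the $H$-quasiconjugate corresponds to the *polar scheme* $P(A)=A^e$, $y_v=v$, of dimension $n$. Its dual sets contain $0$, so $\operatorname{ec}$ and $\operatorname{Hec}$ agree on their unions. The next proposition is classical polarity.

**Proposition 1** *For every $k$, the polar scheme is $k$-exact*

- (i) *on the open members of $\mathcal A$, for each of the three hulls;*
- (ii) *on the compact members of $\mathcal A$, for $\operatorname{co}$ and $\operatorname{ec}$.*

*Proof* Both families are closed under meets and joins. For $A,B\in\mathcal A$ the ordinary polars are compact, and $(A\cap B)^\circ=\operatorname{co}(A^\circ\cup B^\circ)$. We have $A^e=A^\circ$ in case (i) and $A^e=\operatorname{int}A^\circ$ in case (ii). In both cases $(A\cap B)^e=\operatorname{co}(A^e\cup B^e)$, and this set is compact in (i) and open in (ii). Induction gives $P(\tau)=[\tau]^e$. □

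*Example 1* Let $n=2$ and $v=(0,1)$. For $i=0,1$, let $R_i$ be the triangle with vertices $(\pm2,-1)$ and $(i,1)$. The expression $(H_v\vee R_1)\wedge R_0$ has value $R_0\setminus\{(0,1)\}\subset H_v$. However, both $H_v^e\cap R_1^e=\{tv\mid0\le t<1\}$ and $R_0^e$ lie in $\{\xi\mid\xi_2<1\}$, which excludes $v$. Hence the polar scheme is not $1$-exact on $\mathcal A_0$, either for $\operatorname{co}$ or for $\operatorname{ec}$.

Our main theorem gives the cost of repairing this failure. It is proved in Sects. 4–6.

**Theorem 1** *Let $k\ge1$ and $\mathcal A_0\subset\mathcal B\subset\mathcal A$. Let $d_h$ be the least dimension of a $k$-exact $h$-scheme on $\mathcal B$, with $d_h=\infty$ if there is none. Then*

- (i) $n^k-1\le d_{\operatorname{co}}\le2(n+1)^{2k+1}$;
- (ii) $d_{\operatorname{ec}}=n+1$;
- (iii) $d_{\operatorname{clco}}=\infty$.

It suffices to prove the lower bounds on $\mathcal A_0$ and the upper bounds on $\mathcal A$. Given a sound scheme on $\mathcal A_0$, put, for $x\in\mathbb R^n$ and $S\subset\mathbb R^n$,
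$$G(x)=\bigcup\{P(\tau)\mid x\in[\tau]\},\qquad S^*=\bigcap_{x\in S}G(x).$$

**Lemma 2** *For a sound scheme on $\mathcal A_0$:*

- (i) *$G(x)$ is convex, and $P(\tau)\subset[\tau]^*$;*
- (ii) *$\{x\mid y\in G(x)\}$ is convex for each $y$, so $(\operatorname{co}S)^*=S^*$;*
- (iii) *$y_v\notin G(x)$ whenever $x\notin H_v$.*

*Proof* (i) If $x\in[\sigma]\cap[\tau]$, the convex set $P(\sigma\wedge\tau)\subset G(x)$ contains $P(\sigma)\cup P(\tau)$. The inclusion $P(\tau)\subset[\tau]^*$ holds by definition.

(ii) If $y\in P(\sigma)\cap P(\tau)$, $x\in[\sigma]$ and $x'\in[\tau]$, then $y\in P(\sigma\vee\tau)$, and $[\sigma\vee\tau]$ contains the segment from $x$ to $x'$.

(iii) This is soundness. □

## 4 Characterization by the convex hull: a lower bound

Fix a sound $\operatorname{co}$-scheme of dimension $m$ on $\mathcal A_0$. Replace $y_v$ by $(y_v,1)$ and $P(A)$ by
$$\{t(y,1)\mid t>0,\ y\in P(A)\}\cup\{0\}.$$
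This operation commutes with intersections and with convex hulls of unions, so it preserves soundness and $k$-exactness. In this section, therefore, $P(\tau)$, $G(x)$ and $S^*$ are convex cones in $\mathbb R^{m+1}$, and $P(\bigwedge_i\tau_i)=\sum_iP(\tau_i)$.

The proof measures the difference in dimension between two nested dual cones. A single halfspace in general position forces a difference of one, and each level of meets adds up $n$ differences from the previous level. We first make "general position" precise. Write $[0,q)=\{tq\mid0\le t<1\}$.

**Definition 4** Let $V$ be a subspace of $\mathbb R^{m+1}$. A point $q\neq0$ is *$V$-regular* if
$$[0,q)^*\cap V\subset\operatorname{cl}(G(q)\cap V).$$
A halfspace $H\in\mathcal A_0$ is *$V$-regular* if the $V$-regular points of $\partial H$ are dense in $\partial H$.

**Lemma 3** *Let $u,w$ be linearly independent affine functions. Suppose that $B_\theta=\{u+\theta w>0\}$ is a halfspace in $\mathcal A_0$ for every $\theta$ in an interval $I$. Then, for each subspace $V$, all but countably many $B_\theta$ are $V$-regular.*

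*Proof* Apply Lemma 1 to $L_t=[0,tx)^*\cap V$. Since $L_s\subset G(tx)\cap V$ for $s>t$, each ray from $0$ has only countably many points that are not $V$-regular.

The set $\{u=w=0\}$ is empty or has dimension $n-2$, so it lies in a proper linear subspace. Take a countable dense subset of $\mathbb R^n$ outside that subspace, and consider the open rays from $0$ through its points. Each point of these rays lies on at most one $\partial B_\theta$. Hence, for all but countably many $\theta$, the rays meet $\partial B_\theta$ only in $V$-regular points. These intersection points are dense in $\partial B_\theta$. □

**Definition 5** A *frame* $(C,H,K,U,F)$ consists of

- a polytope $C\in\mathcal A_0$ and a halfspace $H\in\mathcal A_0$ containing $C$;
- a nonempty face $K$ of $C^*$ such that $H$ is $(\operatorname{span}K)$-regular;
- an open set $U\subset\mathbb R^n$ and a convex cone $F\subset K\cap U^*$.

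Its *gap* is $\dim K-\dim F$. An expression $\tau$ *avoids* a set $E\subset\mathbb R^{m+1}$ in this frame if $C\subset[\tau]\subset H$ and $E$ is disjoint from the convex set
$$W(\tau)=(P(\tau)\cap K)+\operatorname{ri}F.$$
We say that $E$ *rejects* a point $q$ if $E\cap G(q)=\emptyset$.

**Proposition 2** *Let $k\ge0$. In any frame of gap less than $n^k$, every convex set $E$ that rejects a point of $U\cap\partial H$ is avoided by an expression of depth at most $k$.*

*Proof* Let $k=0$ and $V=\operatorname{span}K$. The gap is zero, so $\operatorname{ri}F$ is open in $V$. Take $y\in P(H)\cap K$, $z\in\operatorname{ri}F$, and a $V$-regular point $q\in U\cap\partial H$. Since $y\in[0,q)^*\cap V$, there is $y'\in G(q)\cap V$ so close to $y$ that $z+y-y'\in F\subset G(q)$. Hence $y+z\in G(q)$. Such points $q$ are dense in $U\cap\partial H$, so Lemma 2(ii) gives $y+z\in G(q)$ for every $q\in U\cap\partial H$. Thus the expression $H$ avoids $E$.

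Now let $k\ge1$ and assume the proposition for $k-1$.

**Step 1.** We prove the following for $j=1,\dots,n$.

> $(S_j)$ In any frame of gap less than $jn^{k-1}$, every convex set $E$ that rejects $j$ affinely independent points $q_1,\dots,q_j\in U\cap\partial H$ is avoided by a meet of $j$ expressions of depth at most $k-1$.

Statement $(S_1)$ is the induction hypothesis. Let $j\ge2$ and assume $(S_{j-1})$.

*Tilting the halfspace.* Write $H=\{u>0\}$ with $u$ affine. Choose an affine function $w$ with $w(q_1)=1$ and $w(q_2)=\dots=w(q_j)=0$. Then $u$ and $w$ are linearly independent. For small $\theta_0>0$, all the halfspaces
$$B_\theta=\{u+\theta w>0\},\qquad\theta\in I=[\theta_0,2\theta_0],$$
contain $C$. As $(u+\theta w)(q_1)\ge\theta_0$, they also contain a common cube $Q\subset U$ centered at $q_1$. Their boundaries contain $q_2,\dots,q_j$. Put
$$C'=\operatorname{co}(C\cup Q),\qquad R=\operatorname{co}(C\cup\{q_2,\dots,q_j\}),\qquad K_1=K\cap Q^*.$$
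By Lemma 2(ii) and (F1), $K_1$ is a face of $(C')^*$. It contains $F$.

*Choosing an intermediate face.* For an expression $\sigma$ of depth at most $k-1$ with $C\subset[\sigma]\subset H$, for example $\sigma=H$, define the convex set
$$D(\sigma)=\{z\in K_1\mid y+z\in E\ \text{for some }y\in P(\sigma)\cap P(R)\cap K\}.$$
It rejects each $q_i$ with $i\ge2$, because $E$ does and the convex cone $G(q_i)$ contains $P(R)$. Choose $\sigma$ so that the smallest face $K'$ of $K_1$ containing $D(\sigma)$ has the least possible dimension. We claim that
$$K'=\emptyset\quad\text{or}\quad\dim K-\dim K'\ge n^{k-1}.\tag{3}$$

Otherwise $(C,H,K,\operatorname{int}Q,K')$ is a frame of gap less than $n^{k-1}$. Since $E$ rejects $q_1$, some $\sigma_1$ of depth at most $k-1$ avoids $E$ in that frame. This means that
$$\big((P(\sigma_1)\cap K)+\operatorname{ri}K'\big)\cap E=\emptyset.$$
Consequently $D(\sigma\vee\sigma_1)\subset K'\setminus\operatorname{ri}K'$. The expression $\sigma\vee\sigma_1$ has depth at most $k-1$, and its value lies between $C$ and $H$. By (F3), this contradicts the choice of $\sigma$, and (3) follows.

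*Building the meet.* Suppose first that $F\subset K'$. By Lemma 3, choose $\theta\in I$ such that $B_\theta$ is $(\operatorname{span}K')$-regular. Then $(C',B_\theta,K',U,F)$ is a frame, and by (3) its gap is less than $(j-1)n^{k-1}$. Apply $(S_{j-1})$ to $D(\sigma)$ and $q_2,\dots,q_j$. We obtain $\rho=\rho_2\wedge\dots\wedge\rho_j$, with each $\rho_i$ of depth at most $k-1$, such that $C'\subset[\rho]\subset B_\theta$ and
$$\big((P(\rho)\cap K')+\operatorname{ri}F\big)\cap D(\sigma)=\emptyset.\tag{4}$$
If $F\not\subset K'$, take any $\theta\in I$ and let $\rho$ be the meet of $\rho_2=\dots=\rho_j=B_\theta$.

In both cases put
$$\tau=(\sigma\vee R)\wedge\rho_2\wedge\dots\wedge\rho_j.$$
The part of $[\sigma\vee R]$ outside $H$ is $\operatorname{co}\{q_2,\dots,q_j\}$, which misses $B_\theta$. Hence $C\subset[\tau]\subset H$.

Suppose that $W(\tau)$ meets $E$. Then $y+y'+z\in E$ for some
$$y\in P(\sigma)\cap P(R),\qquad y'\in P(\rho),\qquad z\in\operatorname{ri}F,\qquad\text{with }y+y'\in K.$$
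Both $y$ and $y'$ lie in $C^*$, so both lie in $K$ by (F1). Also $y'\in Q^*$, so $y',z\in K_1$. It follows that $y'+z\in D(\sigma)\subset K'$. Now (F1) gives $y',z\in K'$, and (F2) gives $F\subset K'$. Thus we are in the first case, and the point $y'+z$ contradicts (4). This proves $(S_j)$.

**Step 2.** Fix a frame of gap less than $n^k$. We show, for $j=n,n-1,\dots,1$, that every convex set rejecting $j$ affinely independent points of $U\cap\partial H$ is avoided by an expression of depth at most $k$. The case $j=n$ is $(S_n)$, and the case $j=1$ is the proposition.

Let $j<n$, and let $E$ reject such points $q_1,\dots,q_j$. Choose $q^+,q^-\in U\cap\partial H$ outside their affine hull, with midpoint $q_1$. Since $G(q^+)\cap G(q^-)\subset G(q_1)$, the convex set $E\cap G(q^+)$ rejects $q_1,\dots,q_j,q^-$. By the case $j+1$, it is avoided by some $\tau_1$ of depth at most $k$.

The convex set $E\cap W(\tau_1)$ therefore rejects $q_1,\dots,q_j,q^+$, so it is avoided by some $\tau_2$ of depth at most $k$. Since $W(\tau_1\vee\tau_2)\subset W(\tau_1)\cap W(\tau_2)$, the expression $\tau_1\vee\tau_2$ avoids $E$. □

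**Theorem 2** *Every $k$-exact $\operatorname{co}$-scheme on $\mathcal A_0$ has dimension $m\ge n^k-1$.*

*Proof* Suppose that $m+1<n^k$. Let $C=[-1,1]^n$ and $K=C^*$. By Lemma 3, some halfspace $H_v=\{x_1<\theta\}$ with $2\le\theta\le3$ is $(\operatorname{span}K)$-regular. The frame $(C,H_v,K,\mathbb R^n,\{0\})$ has gap at most $m+1$.

By Lemma 2(iii), $E=\{y_v\}$ rejects every point of $\partial H_v$. Proposition 2 gives $\tau$ of depth at most $k$ with $C\subset[\tau]\subset H_v$ and $y_v\notin P(\tau)\cap K$. Since $P(\tau)\subset C^*=K$, this contradicts $k$-exactness. □

## 5 Characterization by the convex hull: an upper bound

We use lexicographic dual variables, as in [13], and leave room between their components for the reductions required by inner meets. The first lemma is a form of facial reduction [4, 11], combined with Helly's theorem.

Put $b=(n+1)^2$. A finite sequence of numbers is *lexicographically nonnegative* if it is zero or its first nonzero term is positive.

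**Lemma 4** *Let $A_1,\dots,A_r\subset\mathbb R^n$ be convex, possibly empty. Let $a$ be an affine function that is nonnegative on $\bigcap_iA_i$. Then there are affine functions $w_{i,l}$, $1\le l\le b$, such that*
$$\sum_iw_{i,l}=0\quad(l<b),\qquad\sum_iw_{i,b}=a,$$
*and $(w_{i,1}(x),\dots,w_{i,b}(x))$ is lexicographically nonnegative for all $x\in A_i$.*

*Proof* By Helly's theorem applied to $A_1,\dots,A_r$ and $\{a<0\}$, the function $a$ is nonnegative on the intersection of at most $n+1$ of the $A_i$. Assign zero functions to the other sets. We may thus assume $r\le n+1$.

Suppose that all $A_i$ are nonempty and $\bigcap_i\operatorname{ri}A_i=\emptyset$. Separating $\prod_i\operatorname{ri}A_i$ from the diagonal [14, Theorem 11.2], we obtain vectors $\xi_i$ with $\sum_i\xi_i=0$ and $\sum_i\langle\xi_i,x_i\rangle>0$ on that product. Choose numbers $\gamma_i\le\inf_{A_i}\langle\xi_i,\cdot\rangle$ with sum zero.

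The functions $w_{i,1}=\langle\xi_i,\cdot\rangle-\gamma_i$ sum to zero. Each is nonnegative on its $A_i$, and at least one does not vanish identically there. Replace each $A_i$ by $A_i\cap\{w_{i,1}=0\}$, and repeat to define $w_{i,2},w_{i,3},\dots$ as long as the supposition holds. Each step lowers $\sum_i\dim A_i$, so there are at most $n(n+1)+1\le b-1$ steps. Set the unused $w_{i,l}$ with $l<b$ equal to zero.

The function $a$ is still nonnegative on the intersection of the final sets. If one of these sets is empty, assign $w_{i,b}=a$ to it and zero to the others. Otherwise their relative interiors meet. The support function of their intersection is then the attained infimal convolution of their support functions [14, Corollary 16.4.1]. Hence $a=\sum_iw_{i,b}$, with $w_{i,b}$ affine and nonnegative on the $i$th final set. □

Let $Y_j$ be the space of families $y=(a_s)_{s\in\mathbb Q}$ of affine functions with $a_s=0$ unless $s\in(0,2]\cap b^{-j}\mathbb Z$. Then
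$$Y_0\subset Y_1\subset\cdots,\qquad\dim Y_j=2(n+1)^{2j+1}.$$
For $y\in Y_\infty=\bigcup_jY_j$, let $\Gamma_y$ be the set of $x$ at which $(a_s(x))_s$, read in increasing order of $s$, is lexicographically nonnegative. This set is convex. For $A\subset\mathbb R^n$, the set
$$\Lambda(A)=\{y\in Y_\infty\mid A\subset\Gamma_y\}$$
is a convex cone. Define $y_v\in Y_0$ by $a_1=1-\langle v,\cdot\rangle$ and $a_2=-1$, so that $\Gamma_{y_v}=H_v$.

**Lemma 5** *For convex sets $A_1,\dots,A_r$ and $j\ge0$,*
$$\Lambda\Big(\bigcap_iA_i\Big)\cap Y_j\subset\sum_i\big(\Lambda(A_i)\cap Y_{j+1}\big).$$

*Proof* Let $y=(a_s)$ belong to the left side. We construct the summands $y^i$ by taking $s\in(0,2]\cap b^{-j}\mathbb Z$ in increasing order.

Let $A_i'$ be the set of points of $A_i$ at which all components of $y^i$ defined so far vanish. On $\bigcap_iA_i'$, all components of $y$ before $s$ vanish, so $a_s\ge0$ there. Apply Lemma 4 to $a_s$ and the sets $A_i'$, and place $w_{i,l}$ at position $s-b^{-j}+lb^{-j-1}$ of $y^i$. At the end, $\sum_iy^i=y$ and $y^i\in\Lambda(A_i)\cap Y_{j+1}$. □

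**Theorem 3** *The sets $P(A)=\Lambda(A)\cap Y_k$ and the points $y_v$ form a $k$-exact $\operatorname{co}$-scheme on $\mathcal A$ of dimension $2(n+1)^{2k+1}$.*

*Proof* Since the sets $\Gamma_y$ and $\Lambda(A)$ are convex, induction gives $P(\tau)\subset\Lambda([\tau])$ for every $\tau$. Thus the scheme is sound.

If $\tau$ has depth at most $k-j$, then $\Lambda([\tau])\cap Y_j\subset P(\tau)$. This also follows by induction on $\tau$: it is immediate for members of $\mathcal A$ and for joins, and Lemma 5 gives it for meets. The case $j=0$ is $k$-exactness. □

These results determine how large a dual space must be for an exact multiplier formula for the conjugate of a maximum. Let $Y$ be a real vector space. Call a family $(\Gamma_y)_{y\in Y}$ of convex subsets of $\mathbb R^n$ *admissible* if it includes every $H_v$ and each set $\{y\mid x\in\Gamma_y\}$ is convex. Put
$$f^\Gamma(y)=-\inf\{f(x)\mid x\notin\Gamma_y\}.$$
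Apart from its value at $0$, the $H$-quasiconjugate has this form.

**Corollary 1** *Consider the rule*
$$L\big((\max\{f,g\})^\Gamma,\le,0\big)=\operatorname{co}\big(L(f^\Gamma,\le,0)\cup L(g^\Gamma,\le,0)\big).$$

- (i) *If $\dim Y<\infty$, no admissible family satisfies it for all lsc quasiconvex $f,g$ that are negative near $0$.*
- (ii) *On the space $Y_\infty$, of countable dimension, the family above satisfies it for all quasiconvex $f,g$.*

*Proof* Put $P(A)=\{y\mid A\subset\Gamma_y\}$, so that $L(f^\Gamma,\le,0)=P(L(f,<,0))$. The family $\mathcal A$ is closed under meets and joins. The rule in (i), together with the convexity of the sets $\Gamma_y$, would give $P(\tau)=P([\tau])$ for all expressions. The resulting scheme would be $k$-exact for every $k$, contrary to Theorem 2. Statement (ii) follows from Lemma 5. □

## 6 Characterization by the evenly convex and closed convex hulls

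Let $\pi(x,t)=x$ for $(x,t)\in\mathbb R^n\times\mathbb R$. Let $\mathcal S$ be the family of closed convex subsets of $\mathbb R^{n+1}$ that contain $0$ and have recession cone $\{0\}\times[0,\infty)$. The representation of convex $F_\sigma$ sets as projections of closed convex sets goes back to Klee [10]. We prove the version that we need.

**Lemma 6** *Every $A\in\mathcal A$ equals $\pi(S)$ for some $S\in\mathcal S$.*

*Proof* Write $A$ as an increasing union of compact convex sets $K_j\ni0$, $j\geq1$. Put
$$c_j=j\Big(1+\max_{x\in K_j}\|x\|\Big),\qquad S=\operatorname{clco}\Big(\{0\}\cup\bigcup_j\big(K_j\times[c_j,\infty)\big)\Big).$$
For every $J$, the inequalities $t\ge0$ and $\|x\|\le c_J+t/J$ hold on the generating set, and hence on $S$. Since $S$ contains a vertical ray, $S\in\mathcal S$. Clearly $A\subset\pi(S)$.

Let $(x,t)\in S$. Then $x$ is a limit of finite sums $\sum_j\lambda_jx_j$ with $x_j\in K_j$, $\lambda_j\ge0$, $\sum_j\lambda_j\le1$ and $\sum_j\lambda_jc_j\le t+1$. In each sum, the terms with $j>J$ have total norm at most $(t+1)/J$. Passing to a diagonal subsequence, and putting any remaining weight at $0$, we express $x$ as a countable convex combination of points of $A$.

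Let $D\subset A$ be the convex hull of the points with positive weight. Then $x\in\operatorname{cl}D$. If $x\notin D$, some affine function vanishes at $x$ and is nonnegative but not identically zero on $D$. This is impossible, because the weighted sum of its values is positive. Hence $x\in A$. □

**Theorem 4** *For each $A\in\mathcal A$, choose $S_A\in\mathcal S$ with $\pi(S_A)=A$. Then $P(A)=S_A^e$ and $y_v=(v,0)$ form an $\operatorname{ec}$-scheme of dimension $n+1$ that is $k$-exact for every $k$.*

*Proof* A nonempty intersection of closed convex sets with a common recession cone has that recession cone. The convex hull of a finite union of such sets is closed and has that recession cone as well [14, Corollaries 8.3.3 and 9.8.1]. So $\mathcal S$ is closed under both operations.

The map $\pi$ commutes with convex hulls of unions. On $\mathcal S$ it also commutes with finite intersections, because each member is stable under upward translation. Hence, replacing every $A$ in $\tau$ by $S_A$, we obtain a set $S_\tau\in\mathcal S$ with $\pi(S_\tau)=[\tau]$.

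For finitely many $S_i\in\mathcal S$ we have $(\operatorname{co}\bigcup_iS_i)^e=\bigcap_iS_i^e$. Since $S_i^{ee}=S_i$ and $0\in S_i^e$, we also have
$$\Big(\bigcap_iS_i\Big)^e=\Big(\bigcup_iS_i^e\Big)^{ee}=\operatorname{ec}\bigcup_iS_i^e.$$
Thus $P(\tau)=S_\tau^e$. Finally, $(v,0)\in S_\tau^e$ if and only if $[\tau]\subset H_v$. □

The extra variable cannot be removed.

**Theorem 5** *Every $1$-exact $\operatorname{ec}$-scheme on $\mathcal A_0$ has dimension $m\ge n+1$.*

*Proof* Suppose that $m\le n$. Apply Lemma 1 to $L_t=P(\{x_1<t\})$. Since $L_s\subset\{x_1\le t\}^*$ for $s>t$, we obtain a halfspace $H=H_v$ with
$$P(H)\subset\operatorname{cl}\big((\operatorname{cl}H)^*\big).\tag{5}$$
Translate the dual space so that $y_v=0$, and put $p=y_{v/2}$. Fix a polytope $C\in\mathcal A_0$ contained in $H$. For $x\in\partial H$, let $R_x=\operatorname{co}(C\cup\{x\})$. Then $R_x\subset H_{v/2}$, so $p\in P(R_x)$. Let $N_x$ be the set of linear functionals on $\mathbb R^m$ that are negative on $P(R_x)$.

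*(a) For each $y\in G(x)$, some $\xi\in N_x$ has $\xi(y)<0$. In particular, $N_x\ne\emptyset$.*

Choose $\sigma$ with $x\in[\sigma]$ and $y\in P(\sigma)$. Soundness for $\sigma\wedge R_x$ gives $0\notin\operatorname{ec}(P(\sigma)\cup P(R_x))$. So some linear functional is negative on this union.

*(b) Let $x_1,\dots,x_n\in\partial H$ be affinely independent points with barycenter $x_0$, and let $\xi_i\in N_{x_i}$ for $0\le i\le n$. Then $\xi_0=\sum_{i=1}^nc_i\xi_i$ with all $c_i>0$.*

Since $m\le n$, there is a nontrivial relation $\sum_{i=0}^n\alpha_i\xi_i=0$. Evaluation at $p$ shows that $I^+=\{i\mid\alpha_i>0\}$ and $I^-=\{i\mid\alpha_i<0\}$ are both nonempty. Put $\sigma^\pm=\bigvee_{i\in I^\pm}R_{x_i}$. The functional
$$\sum_{i\in I^+}\alpha_i\xi_i=\sum_{i\in I^-}|\alpha_i|\xi_i$$
is negative on $P(\sigma^+)\cup P(\sigma^-)$. Thus $0\notin P(\sigma^+\wedge\sigma^-)$, and $1$-exactness gives $[\sigma^+\wedge\sigma^-]\not\subset H$.

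Hence $\operatorname{co}\{x_i\mid i\in I^+\}$ meets $\operatorname{co}\{x_i\mid i\in I^-\}$. Up to a scalar, the only affine dependence among the points is $nx_0=x_1+\dots+x_n$. So $I^+$ and $I^-$ are $\{0\}$ and $\{1,\dots,n\}$ in some order, which proves (b).

*(c) For every $x\in\partial H$, every $\xi\in N_x$ is nonpositive on $P(H)$.*

Write $x$ as a barycenter as in (b), and let $y\in(\operatorname{cl}H)^*$. By (a), we can choose $\xi_i\in N_{x_i}$ with $\xi_i(y)<0$ for $1\le i\le n$. Then $\xi(y)<0$ by (b), and (5) gives (c).

Now fix points and functionals as in (b), and consider
$$\tau=(H\vee R_{x_1})\wedge R_{x_0}.$$
Since $[H\vee R_{x_1}]=H\cup\{x_1\}$ and $x_1\notin R_{x_0}$, we have $[\tau]\subset H$. The functional $\xi_0$ is negative on $P(R_{x_0})$. By (b) and (c), it is also negative on $P(H)\cap P(R_{x_1})$. Hence $y_v=0\notin P(\tau)$, contrary to $1$-exactness. □

*Proof of Theorem 1* Statement (i) follows from Theorems 2 and 3, and (ii) from Theorems 4 and 5.

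For (iii), suppose that a $1$-exact $\operatorname{clco}$-scheme on $\mathcal A_0$ exists. Let $z_t$ be the dual point of the halfspace $\{x_1<t\}$. By Lemma 1, there is $t>0$ with $z_t\in\operatorname{cl}\{z_s\mid s>t\}$. For $R=[-t,t]^n$, exactness gives $z_s\in P(R)$ for all $s>t$. Hence $z_t\in\operatorname{cl}P(R)=P(R\wedge R)$. Soundness now gives $R\subset\{x_1<t\}$, which is false. □

## 7 Discussion

Table 1 compares our results with the upper semicontinuous case. Row 1 is classical polarity, which underlies [16, Corollary 2]. Rows 2 and 3 are Theorem 1. In all rows, the origin is interior to each constraint set.

**Table 1** Least dual dimension at depth $k\ge1$, for $n\ge2$

| No. | Constraint sets | $\operatorname{co}$ | $\operatorname{ec}$ | $\operatorname{clco}$ |
|---|---|---|---|---|
| 1 | Open convex sets | $\le n$ | $\le n$ | $\le n$ |
| 2 | Open halfspaces and polytopes | $n^k-1$ to $2(n+1)^{2k+1}$ | $n+1$ | $\infty$ |
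| 3 | Strict level sets of lsc quasiconvex functions | $n^k-1$ to $2(n+1)^{2k+1}$ | $n+1$ | $\infty$ |

Thus the form of (1) survives the loss of upper semicontinuity at the price of one variable. The multiplier condition of [16, Corollary 1] cannot be made exact at all depths in any finite dimension. The evenly convex hull is the only one of the three hulls that works in a dimension independent of the depth.

The lower bounds do not come from a failure of the normalizing conditions in [16]. For $A\in\mathcal A_0$, let $f_A(x)=-1/(1+\|x\|)$ on $A$ and $f_A=0$ elsewhere. Then $A=L(f_A,<,0)$, all strict level sets of $f_A$ are $H$-evenly convex, and $f_A$ is continuous at its unique minimizer $0$. These functions satisfy every hypothesis of [16, Corollary 2], except that $f_A$ is not upper semicontinuous when $A$ is a polytope.

*Remark 1* Theorem 5 does not conflict with [16, Theorem 6], which treats evenly quasiconvex constraints in $n$ dual variables. The condition there involves $(\inf_if_i^H)^{HH}$ and depends on infinitely many level sets of each $f_i^H$. Our results concern conditions such as (1), with one dual set for each constraint.

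*Remark 2* Theorem 2 is a bound in terms of depth. The expressions in its proof may contain very many constraints, and we claim no exponential bound in terms of their number. We have also not determined the exact exponent: for the convex hull, our bounds on the growth factor per level are $n$ and $(n+1)^2$.
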